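# Optimal Discovery with Overlapping Experts: Uniform and Nearly Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal discovery, a learner spends $T$ requests on $K$ probabilistic experts in order to collect as many distinct interesting items as possible. The known $\widetilde O(\sqrt T)$ regret bound requires that no two experts share an interesting item. Bubeck, Ernst and Garivier left open both the removal of this assumption and the optimal rates when the supports grow with the horizon. We determine these rates for two classes of overlapping experts. For $K\ge3$ experts that are uniform on arbitrary finite sets, the minimax regret is $\widetilde\Theta(T^{1-1/(K-1)})$, so every additional expert changes the exponent. For $K\ge2$ experts that are uniform only up to a small constant relative error, on supports of size proportional to $T$, it is $T\exp(-(2+o(1))\sqrt{\log T\log\log T})$. In both cases the benchmark is the optimal adaptive policy, with no approximation factor.

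## 1 Introduction

Many search tasks consist of repeatedly querying randomized sources, where only new findings count. Examples include finding dangerous contingencies in a power grid and sampling species from several habitats. Bubeck et al. (2011, 2013) formalized this as *optimal discovery with probabilistic expert advice*. Their analysis uses three assumptions:

- (i) no interesting item lies in the support of two experts;
- (ii) all supports have the same size $N$;
- (iii) every expert is uniform on its support.

Under (i), their algorithm Good-UCB has regret $O(\sqrt{KT\log T})$. Under all three, it is optimal in the *macroscopic limit*, where $N$ and $T$ grow proportionally. Bubeck et al. (2011, Section 7) ask for an analysis under weaker assumptions and for the optimal rates of convergence in this limit.

We study these questions without assumption (i). A request to one expert then also depletes the others, and it is wasted if the item it finds would have been found later anyway. Whether this happens can depend on intersections of many supports, which stay invisible for a long time. We quantify the cost of this delay.

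**Contributions.**

- In Section 2, we reduce the problem to the maximization of a concave function. We then give a general algorithm, `Safe-Doubling` (Proposition 2), and a general lower bound (Proposition 3).
- In Section 3, we keep only assumption (iii) and determine the minimax regret up to a logarithmic factor, for every fixed $K$ (Theorem 4). When (ii) also holds, we locate the exponent between $1-1/(K-2)$ and $1-1/(K-1)$ for $K\ge5$ (Theorem 5).
- In Section 4, we keep (ii) and allow an arbitrarily small constant deviation from (iii). The regret then exceeds every power $T^{1-\epsilon}$, even with two experts, and we find the sharp constant in its exponent (Theorem 6).

Appendix A covers earlier work. Appendices B, C and D contain the proofs.

## 2 Discovery with Overlapping Experts

We first describe the model (Section 2.1) and the regret (Section 2.2). We then present the two tools on which all later results rest (Sections 2.3 and 2.4).

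### 2.1 Setting

An instance $\theta=(A,P_1,\dots,P_K)$ consists of a subset $A$ of *interesting* items in a countably infinite universe, and $K\ge2$ distributions on that universe. In each of $T$ rounds, the learner picks an expert $i\in[K]$. It observes an independent draw from $P_i$ and whether that draw belongs to $A$. The learner knows $K$, $T$ and a class containing $\theta$. We consider two classes, and neither restricts how the supports overlap.

- **Uniform experts**, $\mathcal U_K$: each $P_i$ is uniform on a finite set $S_i$ of unknown size $N_i$.
- **Nearly uniform experts**, $\mathcal N_K(N,\kappa)$: each $P_i$ has a support of size $N$, on which $|NP_i(a)-1|\le\kappa$.

Assumptions (ii) and (iii) together give $\mathcal N_K(N,0)$. Throughout, $K$ is fixed, and the constants $c,C>0$ and those in $O(\cdot)$ may depend on it.

### 2.2 Learning Problem

Let $J_\theta(\pi)$ be the expected number of distinct interesting items found by a policy $\pi$. The regret, and the minimax regret of a class $\mathcal C$, are

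$$\mathrm{Reg}_\theta(\pi)=\sup_{\pi'}J_\theta(\pi')-J_\theta(\pi),\qquad \mathcal R_T(\mathcal C)=\inf_\pi\sup_{\theta\in\mathcal C}\mathrm{Reg}_\theta(\pi).$$

The comparator $\pi'$ is adaptive and may depend on $\theta$.

For $x\in\mathbb R_+^K$, define

$$\lambda_a(x)=\sum_ix_iP_i(a),\qquad F_\theta(x)=\sum_{a\in A}\big(1-e^{-\lambda_a(x)}\big).$$

The function $F_\theta$ is concave, nondecreasing and $1$-Lipschitz in $\ell_1$. On the set of allocations $\Delta=\{x\ge0:\sum_ix_i=T\}$, let

$$\mathrm{gap}_\theta(x)=\max_\Delta F_\theta-F_\theta(x).$$

This is a convex function with values in $[0,T]$.

**Lemma 1 (Reduction to Allocations).** *Let $n_T\in\Delta$ count the requests that $\pi$ makes to each expert. Uniformly over $\theta$ and $\pi$,*

$$\big|\mathrm{Reg}_\theta(\pi)-\mathbb E\,\mathrm{gap}_\theta(n_T)\big|=O\big(\sqrt{T\log T}\big).$$

### 2.3 Algorithm

The learner simulates independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_K$. To *raise expert $i$ to level $t$* means to query it until it has received $\Pi_i(t)$ requests. At a fixed vector of levels $z$, let $Y_{i,a}$ be the number of times expert $i$ has returned item $a$. These counts are independent Poisson variables with means $z_iP_i(a)$.

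Fix $R\in[1,T/K]$. Let $\mathcal Z$ be the set of vectors whose coordinates lie in $\{R,2R,4R,\dots\}\cap[0,T/K]$, so that $|\mathcal Z|=O(\log^KT)$. The algorithm takes, for each $z\in\mathcal Z$, a confidence set $\Theta(z)\subseteq\mathcal C$ computed from the counts at level $z$.

Given a nonempty set $\Theta$ of instances, call expert $i$ *safe* if every $\theta\in\Theta$ has an allocation $x\in\Delta$ with

$$x_i\ge2Kz_i\qquad\text{and}\qquad\mathrm{gap}_\theta(x)\le2KR.$$

> **Algorithm 1: `Safe-Doubling`.**
>
> 1. Set $z=(R,\dots,R)$, raise the experts to $z$, and set $\Theta=\Theta(z)$.
> 2. While $\Theta\neq\emptyset$ and some expert $i$ is safe: double $z_i$, raise expert $i$ to $z_i$, and replace $\Theta$ by $\Theta\cap\Theta(z)$.
> 3. Pick any $\hat\theta\in\Theta$ and let $\hat x$ minimize $\mathrm{gap}_{\hat\theta}$ over $\{x\in\Delta:x\ge z\}$. If $\Theta=\emptyset$, take $\hat x=(T/K,\dots,T/K)$.
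> 4. Raise the experts to $\hat x$.
>
> Stop as soon as $T$ requests have been made. Spend any leftover requests arbitrarily.

Safety implies $2Kz_i\le T$, so $z$ stays in $\mathcal Z$. Given $z\in\mathcal Z$, the *extrapolation factor* of $x\in\Delta$ is

$$r(x)=\max_i x_i/z_i\in[1,T/R].$$

We call $x$ *anchored* if $x_i\le2K^2z_i$ for at least one $i$.

**Definition (Stable Confidence Sets).** The confidence sets are *$R$-stable* if the following holds for every $z\in\mathcal Z$ and every sample. For all $\theta,\theta'\in\Theta(z)$ and all anchored $x,x'\in\Delta$ with $\mathrm{gap}_{\theta'}(x')=0$,

$$\mathrm{gap}_{\theta'}(x)\le3\,\mathrm{gap}_\theta(x)+\tfrac R4\max\{r(x),r(x')\}.\tag{1}$$

**Proposition 2 (`Safe-Doubling` Regret).** *Suppose that the confidence sets are $R$-stable, and that they all contain the true instance with probability at least $1-p$. Then the regret of `Safe-Doubling` is at most $8KR+pT+O(\sqrt{T\log T})$.*

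**Remark (Computational Complexity).** The safety test quantifies over a confidence set. Our results are statistical, and we make no claim about running time.

### 2.4 Matched Instances

A *block* is a finite list of interesting items together with their probabilities under the $K$ experts. Its *power sum* of order $\alpha\in\mathbb N^K$ is $\sum_a\prod_iP_i(a)^{\alpha_i}$. We write $|\alpha|=\sum_i\alpha_i$.

**Definition (Matched Instances).** Let $d\ge2$. Instances $\theta_1,\dots,\theta_K$ are *$(m,d)$-matched* if:

- each $\theta_h$ consists of $m$ copies of a block $B_h$, plus finitely many further items whose probabilities and membership in $A$ do not depend on $h$;
- the blocks $B_1,\dots,B_K$ have equal power sums for $1\le|\alpha|<d$.

**Proposition 3 (Lower Bound from Matched Instances).** *Let $\mathcal C$ be closed under relabeling of items. Suppose that it contains $(m,d)$-matched instances such that, for some $\gamma>0$,*

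$$\mathrm{gap}_{\theta_h}(x)\ge\gamma x_h\qquad\text{for all }h\in[K],\ x\in\Delta.$$

*If $n=\lfloor m^{1-1/d}/(16K^2)\rfloor$ satisfies $32K^2\le n\le T$, then*

$$\mathcal R_T(\mathcal C)\ge\frac{\gamma n}{2K}-O\big(\sqrt{T\log T}\big).$$

Here every expert is wasteful in some instance, and the learner cannot tell the instances apart during the first $n$ rounds.

## 3 Uniform Experts

We treat supports of arbitrary sizes in Section 3.1 and supports of equal size in Section 3.2.

### 3.1 Regret with Arbitrary Support Sizes

**Theorem 4 (Minimax Regret for Uniform Experts).** *Let $K\ge2$ and $d=\max\{2,K-1\}$. For all sufficiently large $T$,*

$$c\,T^{1-1/d}\le\mathcal R_T(\mathcal U_K)\le C\,T^{1-1/d}(\log T)^{1/d}.$$

*For $K\ge4$, the lower bound holds even when the support sizes are known and are all of order $T$.*

**Dependence on the Number of Experts.** Take $n$ draws from each of $j$ experts whose supports have size of order $T$. The expected number of items returned by all of them is $O(n^j/T^{j-1})$. A $j$-fold intersection therefore stays invisible until $n\approx T^{1-1/j}$.

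Since $F_\theta$ depends on the $K$-fold intersection, one might expect the exponent $1-1/K$. However, an instance that makes an expert unsafe has an optimal allocation that uses little of this expert. Evaluating that allocation requires extrapolation in only $K-1$ coordinates. This is why (1) is needed only for anchored allocations.

**Comparison with Known Results.** Under (i), the regret is $\widetilde O(\sqrt T)$ for every fixed $K$ (Bubeck et al., 2013, Theorem 1). Theorem 4 shows that, for uniform experts, this rate survives overlaps exactly when $K\le3$. Four experts give $T^{2/3}$, and five give $T^{3/4}$.

### 3.2 Regret with Equal Support Sizes

**Theorem 5 (Regret for Uniform Experts of Equal Size).** *For every $K\ge5$ there is $\tau_0$ such that, for all sufficiently large $T$ and all $N$ with $\tau_0\le T/N\le2\tau_0$,*

$$c\,T^{1-1/(K-2)}\le\mathcal R_T(\mathcal N_K(N,0))\le C\,T^{1-1/(K-1)}(\log T)^{1/(K-1)}.$$

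Thus, dropping (i) alone from the original model already pushes the exponent towards $1$ as $K$ grows. These two bounds do not match, and we leave the exact exponent for equal sizes open.

## 4 Nearly Uniform Experts

We now let the probabilities deviate slightly from $1/N$. Constants in this section and in Appendix D may also depend on $\kappa$ and on the limit of $T/N$.

**Theorem 6 (Minimax Regret for Nearly Uniform Experts).** *Fix $K\ge2$ and $\kappa\in(0,1)$. If $T\to\infty$ and $T/N$ tends to a positive finite limit, then*

$$\mathcal R_T(\mathcal N_K(N,\kappa))=T\exp\Big(-(2+o(1))\sqrt{\log T\,\log\log T}\Big).$$

*For every constant $\Lambda$, the upper bound also holds on the class of all instances with $\max_{i,a}P_i(a)\le\Lambda/T$.*

**Origin of the Constant.** Power sums of order $k$ stay invisible for about $T^{1-1/k}$ rounds. Ignoring them biases the gradient of $F_\theta$ by about $1/k!$. Because of curvature, the loss per request is only the square of this bias. Maximizing $T^{1-1/k}/(k!)^2$ over $k$ gives the stated rate.

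**Comparison with Uniform Experts.** The constant $2$ depends neither on $K$ nor on $\kappa$. Two exactly uniform experts allow regret $\widetilde O(\sqrt T)$, whereas any fixed relative deviation from uniformity raises it to $T^{1-o(1)}$.

## 5 Discussion and Conclusions

For a known horizon, macroscopically optimal discovery remains possible when the experts overlap. The rate of convergence is governed by how long the relevant intersections stay hidden. We determined it for uniform experts up to a logarithmic factor, and for nearly uniform experts up to a $1+o(1)$ factor in the exponent.

**Future Work.** The gap in Theorem 5 and the logarithmic factor in Theorem 4 remain open. Our constants also grow quickly with $K$, so a number of experts that grows with $T$ calls for a different analysis.

## Appendix A. Related Works

**Discovery.** The model is due to Bubeck et al. (2011, 2013), who also observe that the greedy oracle can be suboptimal without (i). Lagrée et al. (2018) adapt their approach to influencer marketing. Battiston et al. (2018) propose a Bayesian policy for populations that share species. For known distributions, adaptive greedy selection achieves a $1-1/e$ approximation (Golovin and Krause, 2011). We know of no earlier minimax rate for either of our classes with overlapping supports.

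**Estimating the Unseen.** Extrapolating the number of discoveries from factorial moments goes back to Good and Toulmin (1956). Orlitsky et al. (2016) analyze smoothed truncations, and Raghunathan et al. (2017) treat several populations. Our estimator in Appendix D is a truncation of the same kind. These works bound the estimation error for a given sample, whereas regret also charges for the way the sample is collected.

**Lower Bound Techniques.** Indistinguishability through matched moments is due to Raskhodnikova et al. (2009) and Valiant (2011), and the first part of the proof of Proposition 3 is a version of their argument. Set systems with equal low-order intersections are studied by Linial and Nisan (1990). Genalti et al. (2026, Section 4.2.2) prove linear regret for rotting bandits in which an arm depletes its neighbors. They use instances that agree in the early rounds but need incompatible early actions, and Proposition 3 follows that pattern.

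## Appendix B. Proofs of the General Tools

**Proof of Lemma 1.** Draw an i.i.d. sequence for each expert in advance. For an integer vector $n$ with $\|n\|_1\le T$, let $\Phi(n)$ count the distinct interesting items among the first $n_i$ draws of each expert $i$. Changing one draw changes $\Phi(n)$ by at most $1$. McDiarmid's inequality and a union bound over at most $(T+1)^K$ vectors give

$$\mathbb E\max_n|\Phi(n)-\mathbb E\Phi(n)|=O\big(\sqrt{T\log T}\big).$$

Replacing each $n_i$ by an independent Poisson variable of mean $n_i$ turns $\mathbb E\Phi(n)$ into $F_\theta(n)$. It changes the value by at most $\sum_i\sqrt{n_i}\le\sqrt{KT}$. Hence every policy satisfies $J_\theta(\pi)=\mathbb EF_\theta(n_T)+O(\sqrt{T\log T})$.

Rounding a maximizer of $F_\theta$ to an integer point of $\Delta$ costs at most $K$. So the optimal value is $\max_\Delta F_\theta+O(\sqrt{T\log T})$, and the claim follows. ∎

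**Proof of Proposition 2.** We first ignore the cap of $T$ requests and assume that the true instance $\theta^*$ lies in every confidence set.

*Step 1: the committed allocation is good for $\hat\theta$.* The algorithm maintains the following invariant. For every $\theta\in\Theta$ and every $i$, some $x\in\Delta$ has $x_i\ge Kz_i$ and $\mathrm{gap}_\theta(x)\le2KR$.

Initially, such an $x$ is obtained by mixing an optimal allocation with $Te_i$, giving the latter weight $KR/T$. The safety test preserves the invariant, because $\Theta$ only shrinks. The average of the $K$ allocations in the invariant dominates $z$. By convexity, $\mathrm{gap}_{\hat\theta}(\hat x)\le2KR$.

*Step 2: witnesses.* From now on, $z$ and $\Theta$ have their final values. No expert is safe, so for each $i$ there is $\theta_i\in\Theta$ such that $\mathrm{gap}_{\theta_i}(x)>2KR$ whenever $x\in\Delta$ and $x_i\ge2Kz_i$. This holds vacuously if $2Kz_i>T$.

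Let $x^i$ be optimal for $\theta_i$. Then $x^i_i<2Kz_i$, so $x^i$ is anchored.

Suppose that $x\in\Delta$ has $r(x)=x_i/z_i\ge2K$. Mix $x$, with weight $2K/r(x)$, and $x^i$. The mixture has $i$-th coordinate at least $2Kz_i$, so its gap under $\theta_i$ exceeds $2KR$. Convexity gives

$$\mathrm{gap}_{\theta_i}(x)>R\,r(x).\tag{2}$$

*Step 3: every allocation is anchored.* Choose $l$ to maximize $r(x^l)$. Suppose that $r(x^l)\ge2K$, with the maximum ratio attained at coordinate $i$. Then (2) and (1) give

$$R\,r(x^l)<\mathrm{gap}_{\theta_i}(x^l)\le\tfrac R4\,r(x^l),$$

which is impossible. Hence $r(x^i)<2K$ for all $i$. Some coordinate $j$ of $x^1$ is at least $T/K$, so $z_j>T/(2K^2)$. Every $x\in\Delta$ is therefore anchored.

*Step 4: the committed allocation is good for $\theta^*$.* Let $x$ satisfy $\mathrm{gap}_\theta(x)\le2KR$ for some $\theta\in\Theta$. If $r(x)\ge2K$, then (2) and (1) give $R\,r(x)<6KR+R\,r(x)/4$. So $r(x)\le8K$ in all cases.

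This applies both to $\hat x$ and to an optimal allocation of $\theta^*$. One more use of (1) yields

$$\mathrm{gap}_{\theta^*}(\hat x)\le6KR+2KR=8KR.$$

Accounting for the failure of the confidence sets, $\mathbb E\,\mathrm{gap}_{\theta^*}(\hat x)\le8KR+pT$.

Finally, truncating or padding to exactly $T$ requests gives

$$\|n_T-\hat x\|_1\le2\sum_i\sup_{t\le T}|\Pi_i(t)-t|.$$

The right side has expectation at most $4K\sqrt T$ by Doob's inequality. The Lipschitz property and Lemma 1 conclude the proof. ∎

**Proof of Proposition 3.** Fix two large disjoint finite pools of labels, one for interesting items and one for the others. Relabel each $\theta_h$ by uniformly random injections into these pools.

Suppose first that each expert is sampled an independent Poisson$(2n)$ number of times. Each item then has an independent count vector in $\mathbb N^K$. Within one block, the probability that the nonzero count vectors form the multiset $\{v_1,\dots,v_j\}$ is

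$$c(v)\,\exp\Big(-2n\sum_a\sum_iP_i(a)\Big)\sum_{a_1,\dots,a_j\text{ distinct}}\ \prod_{l=1}^j\prod_iP_i(a_l)^{v_{l,i}},$$

where $c(v)$ does not depend on the block. The exponential depends only on power sums of order one. By inclusion–exclusion over coincidences among the $a_l$, the last sum is a fixed polynomial in the power sums with $1\le|\alpha|\le\sum_l|v_l|$.

All blocks therefore assign the same probability to each outcome with fewer than $d$ draws. The number of draws in one block is Poisson with mean at most $2Kn/m$, so it reaches $d$ with probability at most $(2Kn/m)^d$. Over the $m$ blocks, the total variation distance between any two instances is at most

$$m(2Kn/m)^d\le\frac1{8K}.$$

Given the multisets of count vectors of the interesting and of the other items, the labels and the order of the draws are uniformly random. The same bound thus holds for the complete Poisson samples.

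By Chebyshev's inequality, these samples contain the first $n$ draws of every expert, except with probability $2K/n$. So the laws of those first draws, under any two instances, are within total variation distance

$$\frac1{8K}+\frac{4K}n\le\frac1{4K}.$$

These draws and the learner's own randomness determine its first $n$ requests. Under $\theta_1$, some expert $h$ receives at least $n/K$ of these requests in expectation. Under $\theta_h$, it then receives at least $n/K-n/(4K)\ge n/(2K)$. Thus $\mathbb E\,\mathrm{gap}_{\theta_h}(n_T)\ge\gamma n/(2K)$ for some labeling, and Lemma 1 applies. ∎

## Appendix C. Proofs on Uniform Experts

### C.1 Upper Bounds in Theorems 4 and 5

Since $\mathcal N_K(N,0)\subseteq\mathcal U_K$, it suffices to treat Theorem 4. Let $\psi(u)=1-(1+u)e^{-u}$. For nonempty $I\subseteq[K]$ and $i\in[K]$, define

$$E_I(x)=\Big|A\cap\bigcap_{i\in I}S_i\Big|\prod_{i\in I}\big(1-e^{-x_i/N_i}\big),$$

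$$D_i(t)=N_i\big(1-e^{-t/N_i}\big),\qquad H_i(t)=N_i\,\psi(t/N_i).$$

Inclusion–exclusion gives $F_\theta=\sum_I(-1)^{|I|+1}E_I$. At level $z$, the following statistics are binomial:

- the number of interesting items returned by every expert in $I$, with mean $E_I(z)$;
- the number of items returned at least once by expert $i$, with mean $D_i(z_i)$;
- the number of items returned at least twice by expert $i$, with mean $H_i(z_i)$.

A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P(|\sqrt X-\sqrt\mu|>\sqrt\ell)\le2e^{-\ell}$. This follows from the Chernoff bound and the inequality $t\log(t/\mu)-t+\mu\ge(\sqrt t-\sqrt\mu)^2$.

Let $\Theta(z)$ contain the instances under which every statistic $X$ above and its mean $\mu$ satisfy $|\sqrt X-\sqrt\mu|\le\sqrt{\log T}$. The failure probability then satisfies $pT=O(\log^KT)$.

Fix $\theta,\theta'\in\Theta(z)$, and mark the quantities of $\theta'$ with a prime. The square roots of corresponding means differ by at most $\beta=2\sqrt{\log T}$.

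**Lemma 7 (Extrapolation for One Expert).** *If $r\ge1$ and $0<x_i\le rz_i$, then*

$$\Big|\sqrt{D_i(x_i)}-\sqrt{D_i'(x_i)}\Big|\le C\beta r.$$

*Proof.* Drop the index $i$ and treat the support size $N$ as a real variable. Differentiation gives

$$\partial_N\sqrt{D(t)}=\frac{f(t/N)}{2\sqrt N},\qquad\partial_N\sqrt{H(t)}=-\frac{g(t/N)}{2\sqrt N},$$

where

$$f(u)=\frac{\psi(u)}{\sqrt{1-e^{-u}}},\qquad g(u)=\frac{u^2e^{-u}-\psi(u)}{\sqrt{\psi(u)}}.$$

We have $0<f(u)\le\sqrt{\psi(u)}\le\min\{1,u\}$ and $g\ge-1$. Moreover, $g(u)/u\to1/\sqrt2$ as $u\to0$, and $f(u)\to1$ as $u\to\infty$.

Hence there is $u_0>0$ such that $g(u)\ge u/2$ on $(0,u_0]$, while $f$ is bounded away from zero on $[u_0,\infty)$. For a large enough absolute constant $\Gamma$, it follows that $\Gamma f(u)+g(u)\ge\frac12\min\{1,u\}$ for all $u>0$.

Since $f(x/N)\le r\min\{1,z/N\}$, we obtain

$$0\le\partial_N\sqrt{D(x)}\le2r\,\partial_N\Big(\Gamma\sqrt{D(z)}-\sqrt{H(z)}\Big).$$

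Integrating between the two support sizes gives the bound $2r(\Gamma+1)\beta$. ∎

We now verify stability. Let $x$ be anchored, write $r=r(x)$, and fix $I$. We may assume that $x_i>0$ for all $i\in I$, since otherwise $E_I(x)=E_I'(x)=0$. Put

$$q_i=\frac{D_i(x_i)}{D_i(z_i)},\qquad Q=\prod_{i\in I}q_i,$$

so that $E_I(x)=E_I(z)Q$. Monotonicity and concavity give $q_i,q_i'\le\max\{1,x_i/z_i\}$. Because $x$ is anchored, $Q'\le2K^2r^{K-1}$. We decompose

$$\sqrt{E_I(x)}-\sqrt{E_I'(x)}=\Big(\sqrt{E_I(z)}-\sqrt{E_I'(z)}\Big)\sqrt{Q'}+\sqrt{E_I(x)}\Big(1-\sqrt{Q'/Q}\Big).$$

The first term is at most $C\beta r^{(K-1)/2}$. For the second, use $1-\prod_is_i\le\sum_i(1-s_i)_+$ for $s_i\ge0$, together with $E_I(x)\le D_i(x_i)$ for $i\in I$. By Lemma 7, this term is at most

$$\sum_{i\in I}\Big(\sqrt{D_i(x_i)}-\sqrt{D_i(z_i)q_i'}\Big)_+\le\sum_{i\in I}\Big(\Big|\sqrt{D_i(x_i)}-\sqrt{D_i'(x_i)}\Big|+\beta\sqrt{q_i'}\Big)\le C\beta r.$$

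The same bounds hold with $\theta$ and $\theta'$ exchanged. Recall that $E_I(x),E_I'(x)\le T$, that $d=\max\{2,K-1\}$, and that $r\le T/R$. Summing over $I$ gives

$$|F_\theta(x)-F_{\theta'}(x)|\le C\sqrt{T\log T}\;r^{d/2}\le C\sqrt{T\log T}\,(T/R)^{d/2-1}\,r.$$

Take $R=C_1T^{1-1/d}(\log T)^{1/d}$, which lies in $[1,T/K]$ for large $T$. The right side equals $CC_1^{-d/2}Rr$, which is at most $Rr/8$ for large $C_1$.

Applying this estimate at both $x$ and $x'$ yields

$$\mathrm{gap}_{\theta'}(x)=F_{\theta'}(x')-F_{\theta'}(x)\le\mathrm{gap}_\theta(x)+\tfrac R8\big(r(x)+r(x')\big).$$

This implies (1), and Proposition 2 gives the upper bound. ∎

### C.2 Lower Bounds in Theorems 4 and 5

We describe a block $B_h$ by nonnegative integers $\nu^h_\sigma$, for $\emptyset\ne\sigma\subseteq[K]$. Here $\nu^h_\sigma$ counts the items that belong to $S_i$ exactly for $i\in\sigma$.

**Lemma 8 (Hard Set Systems).** *Fix $d\ge3$, positive integers $w_1,\dots,w_K$, and blocks satisfying the following conditions.*

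*(a) For $1\le|I|<d$, the sum $\sum_{\sigma\supseteq I}\nu^h_\sigma$ does not depend on $h$.*

*(b) For every $h$, we have $\nu^h_{\{h\}}=0$, the numbers $W^h_j=\nu^h_{\{j\}}+\nu^h_{\{h,j\}}$ are positive for $j\ne h$, and*

$$\sum_{j\ne h}w_j\frac{\nu^h_{\{h,j\}}}{W^h_j}<w_h.$$

*Then there are $\tau_0\ge1$ and $c>0$, depending only on these data, with the following property. For large $T$ and $\tau_0\le T/N\le2\tau_0$, uniform experts with sizes $N_i=w_iN$ have minimax regret at least $cT^{1-1/d}$.*

*Proof.* Let $b$ be the largest block size and $m=\lfloor N/b\rfloor$. Form $\theta_h$ from $m$ copies of $B_h$, and fill each support up to size $w_iN$ with private uninteresting items. By (a), the number of these items does not depend on $h$.

If $\alpha$ has support $I$, the power sum of order $\alpha$ is $\prod_iN_i^{-\alpha_i}\sum_{\sigma\supseteq I}\nu^h_\sigma$. So the instances are $(m,d)$-matched.

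Fix $h$. Put $t_i=x_i/(w_iN)$ and $\tau=T/N$. The budget constraint becomes $\sum_iw_it_i=\tau$, and $F_{\theta_h}(x)$ equals a constant minus $mU(t)$, where

$$U(t)=\sum_\sigma\nu^h_\sigma\exp\Big(-\sum_{i\in\sigma}t_i\Big).$$

Let $t^*$ minimize $U$ over the feasible points with $t_h=0$. Because $\nu^h_{\{h\}}=0$, we have $U(t^*)\to0$ as $\tau\to\infty$. Also $U(t^*)\ge W^h_je^{-t_j^*}$, so $t_j^*\to\infty$ for every $j\ne h$.

Write $g_i=-\partial_iU(t^*)$. For large $\tau$, the coordinates $t_j^*$ with $j\neq h$ are positive. Hence there is a Lagrange multiplier $\mu$ such that

$$\mu w_j=g_j=\big(W^h_j+o(1)\big)e^{-t_j^*}\qquad(j\ne h),$$

where $o(1)$ refers to $\tau\to\infty$. It follows that

$$g_h=\sum_{j\ne h}\big(\nu^h_{\{h,j\}}+o(1)\big)e^{-t_j^*}=\mu\Big(\sum_{j\ne h}w_j\frac{\nu^h_{\{h,j\}}}{W^h_j}+o(1)\Big).$$

By (b), there are $\epsilon>0$ and $\tau_0\ge1$ such that $g_h\le\mu(w_h-\epsilon)$ for every $h$ and all $\tau\ge\tau_0$. Convexity now gives, for every feasible $t$,

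$$U(t)-U(t^*)\ge-\sum_ig_i(t_i-t_i^*)=(\mu w_h-g_h)\,t_h\ge\epsilon\mu t_h.$$

For $\tau\le2\tau_0$, we have $\mu\ge e^{-2\tau_0}/\max_jw_j$. Thus $\mathrm{gap}_{\theta_h}(x)\ge\gamma x_h$ for a constant $\gamma>0$.

Since $m$ is of order $T$, Proposition 3 gives the lower bound $cT^{1-1/d}-O(\sqrt{T\log T})$. The second term is negligible because $d\ge3$. ∎

Both constructions below use one fact about finite differences. If $q(\sigma)$ is a polynomial of degree less than $K-|I|$ in the indicator vector of $\sigma$, then

$$\sum_{\sigma\supseteq I}(-1)^{|\sigma|}q(\sigma)=0.\tag{3}$$

**Theorem 4 for $K\ge4$.** Take $d=K-1$, $w_i=2^i$ and $M=2^{K+1}$. Define

$$\nu^h_\sigma=M^{\max\sigma}\,\mathbf 1\{|\sigma|\ge2\}-(-1)^{|\sigma|}\sum_{i\in\sigma,\ i>h}\big(M^i-M^{i-1}\big).$$

By telescoping, the last sum is at most $M^{\max\sigma}$, so $\nu^h_\sigma\ge0$. The same sum is linear in the indicator vector of $\sigma$, so (3) gives (a) for $|I|\le K-2$.

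For (b), note that $\nu^h_{\{h\}}=0$, and that:

- if $j<h$, then $\nu^h_{\{h,j\}}=W^h_j=M^h$;
- if $j>h$, then $\nu^h_{\{h,j\}}=M^{j-1}$ and $W^h_j=M^j$.

The sum in (b) is therefore at most $(2^h-2)+2^{K+1}/M<2^h$. Lemma 8 with $N=\lfloor T/\tau_0\rfloor$ proves the claim. ∎

**Theorem 5.** Take $d=K-2$ and $w_i=1$. Let $b_1=1$, $b_2=0$, and $b_j=K$ for $j\ge3$. Define

$$\nu^h_\sigma=b_{|\sigma|}+(-1)^{|\sigma|}(2-|\sigma|)\,\mathbf 1\{h\in\sigma\}\ \ge0.$$

The polynomial $(2-|\sigma|)\mathbf 1\{h\in\sigma\}$ has degree two, so (3) gives (a) for $|I|\le K-3$. Moreover, $\nu^h_{\{h\}}=\nu^h_{\{h,j\}}=0$ and $W^h_j=1$, so (b) holds. Lemma 8 applies. ∎

**Theorem 4 for $K\in\{2,3\}$.** This is the standard two-armed bandit argument. Let $\epsilon=1/(8\lceil\sqrt T\rceil)$, and take disjoint, randomly labeled supports. Experts 1 and 2 have fractions $\frac12+\epsilon$ and $\frac12-\epsilon$ of interesting items, in either order. A third expert, if present, has none.

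As the support sizes tend to infinity with $T$ fixed, the probability of a repeated item vanishes, and the problem becomes a Bernoulli bandit. Over $T$ rounds, the Kullback–Leibler divergence between the two orders is at most $4\epsilon^2T/(\frac14-\epsilon^2)<\frac12$.

By Pinsker's inequality, the total variation distance is at most $\frac12$. The two regrets therefore sum to at least $2\epsilon T\cdot\frac12=\Omega(\sqrt T)$. ∎

## Appendix D. Proofs on Nearly Uniform Experts

Write $L=\log T$ and $s=\sqrt{L\log L}$, so that $s^2/\log L=L$.

### D.1 Upper Bound in Theorem 6

We work in the class of instances with $P_i(a)\le\Lambda/T$, where $\Lambda\ge1$ is constant. For a suitable $\Lambda$, it contains $\mathcal N_K(N,\kappa)$. Every $x\in\Delta$ then satisfies $\lambda_a(x)\le\Lambda$ and $\sum_a\lambda_a(x)\le T$.

Fix $\xi\in(0,\frac12)$ and set

$$R=Te^{-(2-4\xi)s},\qquad D=\lceil2s/\log L\rceil.$$

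*Confidence sets.* Let $(y)_k$ denote the falling factorial. For $1\le|\alpha|\le D$, define

$$m_\alpha(x)=\sum_{a\in A}\prod_i\big(x_iP_i(a)\big)^{\alpha_i},\qquad\hat m_\alpha=\sum_{a\in A}\prod_i(Y_{i,a})_{\alpha_i}.$$

A Poisson variable $Y$ with mean $v$ satisfies $\mathbb E(Y)_k=v^k$ and

$$\mathbb E\big[(Y)_k^2\big]=v^k\sum_j\binom kj(k)_j\,v^{k-j}\le v^k(v+k)^k.$$

Thus $\hat m_\alpha$ has mean $m_\alpha(z)$ and variance at most $(\Lambda+D)^Dm_\alpha(z)$.

Put $V=(\Lambda+D)^De^{3s}=e^{O(s)}$. Let $\Theta(z)$ contain the instances with

$$|\hat m_\alpha-m_\alpha(z)|^2\le Vm_\alpha(z)\qquad\text{for all }1\le|\alpha|\le D.$$

Chebyshev's inequality gives $p\le|\mathcal Z|(D+1)^Ke^{-3s}$, so $pT\le R$ for large $T$.

*Estimation error.* For $1\le k\le D$, replace $1-e^{-\lambda}$ in the definition of $F_\theta$ by its Taylor polynomial of degree $k$. This gives

$$G_\theta(x)=\sum_{1\le|\alpha|\le k}(-1)^{|\alpha|+1}\frac{m_\alpha(x)}{\alpha_1!\cdots\alpha_K!}.$$

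Let $\rho=\prod_i(x_i/z_i)^{\alpha_i}\le r(x)^k$. Then $m_\alpha(x)=\rho\,m_\alpha(z)\le\Lambda^DT$. For $\theta\in\Theta(z)$, it follows that

$$|m_\alpha(x)-\rho\,\hat m_\alpha|\le\sqrt{V\rho\,m_\alpha(x)}\le\sqrt{V\Lambda^DT\,r(x)^k}.$$

Hence any $\theta,\theta'\in\Theta(z)$ satisfy

$$|G_\theta(x)-G_{\theta'}(x)|\le e^{O(s)}\sqrt{T\,r(x)^k}.\tag{4}$$

*Truncation error.* Let $x^*$ be any optimal allocation for $\theta$, and write $\lambda_a=\lambda_a(x)$ and $\lambda_a^*=\lambda_a(x^*)$. First-order optimality and the strong concavity of $1-e^{-\lambda}$ on $[0,\Lambda]$ give

$$\sum_{a\in A}(\lambda_a-\lambda_a^*)^2\le2e^\Lambda\,\mathrm{gap}_\theta(x).$$

The derivative of the Taylor remainder is at most $\lambda^k/k!$ in absolute value. By the Cauchy–Schwarz inequality,

$$\big|G_\theta(x^*)-G_\theta(x)-\mathrm{gap}_\theta(x)\big|\le\sum_{a\in A}|\lambda_a-\lambda_a^*|\frac{\max\{\lambda_a,\lambda_a^*\}^k}{k!}\le\sqrt{2\eta\,\mathrm{gap}_\theta(x)},$$

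where $\eta=2e^\Lambda\Lambda^{2k}T/(k!)^2$. Consequently,

$$\tfrac12\,\mathrm{gap}_\theta(x)-\eta\le G_\theta(x^*)-G_\theta(x)\le\tfrac32\,\mathrm{gap}_\theta(x)+\eta.\tag{5}$$

*Stability.* Let $\theta,\theta'\in\Theta(z)$, let $x'$ be optimal for $\theta'$, and put $r=\max\{r(x),r(x')\}$. Applying (5) to $\theta'$, and then to $\theta$ at both $x$ and $x'$, gives

$$\mathrm{gap}_{\theta'}(x)\le2\big(G_{\theta'}(x')-G_{\theta'}(x)\big)+2\eta,$$

$$G_\theta(x')-G_\theta(x)\le\tfrac32\,\mathrm{gap}_\theta(x)+2\eta.$$

Combining these with (4), we obtain, for every $1\le k\le D$,

$$\mathrm{gap}_{\theta'}(x)\le3\,\mathrm{gap}_\theta(x)+6\eta+e^{O(s)}\sqrt{Tr^k}.\tag{6}$$

The degree $k$ appears only in the analysis, so it may depend on $r$. Write $r=e^{us}$ with $u\in[0,2-4\xi]$, and choose

$$k=\big\lceil(2-2\xi-u)\,s/\log L\big\rceil.$$

Uniformly in $u$, we have $\log k=(\frac12+o(1))\log L$. Stirling's formula then gives

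$$\eta=Te^{-(2-2\xi-u+o(1))s}=Rr\,e^{-(2\xi+o(1))s}=o(Rr).$$

Since $u(2-2\xi-u)\le(1-\xi)^2\le1-\xi$, we also have $r^k\le T^{1-\xi}e^{2s}$. The last term of (6) is thus at most $T^{1-\xi/2}e^{O(s)}=o(R)$.

So (1) holds for large $T$, and Proposition 2 bounds the regret by $O(Te^{-(2-4\xi)s})$. As $\xi>0$ can be arbitrarily small, the upper bound follows. ∎

### D.2 Lower Bound in Theorem 6

*Construction.* Let $\tau=T/N$, $d=\lceil s/\log L\rceil$ and $m=\lfloor N/2^d\rfloor$. For $0\le j\le d$, put $y_j=1+\kappa(j/d-\frac12)$. Define

$$\delta=2^{-d}\sum_j(-1)^j\binom dje^{-\tau y_j}=2^{-d}e^{-\tau y_0}\big(1-e^{-\tau\kappa/d}\big)^d,\qquad b=\frac\delta{2\tau}.$$

Then $\delta=e^{-d\log d+O(d)}=e^{-(1/2+o(1))s}$. In particular, $b\le\kappa/2$ for large $T$.

The block contains, for each $j$, exactly $\binom dj$ interesting items with

$$P_1(a)=\frac{y_j+(-1)^jb}N,\qquad P_2(a)=\frac{y_j-(-1)^jb}N.$$

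It has $2^d$ items and mass $2^d/N$ under each of these two experts. Take $m$ copies, and add $N-m2^d$ uninteresting items with probability $1/N$ under both. Every other expert is uniform on $N$ uninteresting items.

This defines an instance $\theta\in\mathcal N_K(N,\kappa)$. Let $\theta_2=\dots=\theta_K=\theta$, and obtain $\theta_1$ from $\theta$ by exchanging experts 1 and 2.

*Matching.* Let $q$ be a monomial in two variables of degree less than $d$. Up to a power of $N$, the corresponding power sums of the two blocks differ by

$$\sum_j(-1)^j\binom dj\big[q(y_j+b,y_j-b)-q(y_j-b,y_j+b)\big].$$

This is the $d$-th finite difference of a polynomial of degree less than $d$, so it vanishes. Power sums involving any other expert are zero. The instances are therefore $(m,d)$-matched.

*Gap.* We have $|e^{-\tau(y_j\pm b)}-e^{-\tau y_j}|\le\tau b$, and $m2^d\ge N/2$ for large $T$. At the allocation $Te_1$, it follows that

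$$\partial_1F_\theta-\partial_2F_\theta=\frac{2bm}N\sum_j(-1)^j\binom dje^{-\tau(y_j+(-1)^jb)}\ge b(\delta-\tau b)=\frac{\delta^2}{4\tau}=:\gamma.$$

For $i\ge3$, we have $\partial_iF_\theta=0\le\partial_2F_\theta$. Concavity gives $\mathrm{gap}_\theta(x)\ge\gamma\sum_{i\ge2}x_i$. By symmetry, $\mathrm{gap}_{\theta_1}(x)\ge\gamma x_1$.

Proposition 3 now applies with

$$\gamma=e^{-(1+o(1))s},\qquad n=Te^{-L/d+O(d)}=Te^{-(1+o(1))s}.$$

It yields $\mathcal R_T(\mathcal N_K(N,\kappa))\ge Te^{-(2+o(1))s}$, since the term $O(\sqrt{T\log T})$ is negligible. ∎

## References

- M. Battiston, S. Favaro and Y. W. Teh. Multi-armed bandit for species discovery: a Bayesian nonparametric approach. *Journal of the American Statistical Association*, 2018.
- S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice. arXiv:1110.5447, 2011.
- S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *Journal of Machine Learning Research*, 2013.
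- G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: rising and rotting. *Journal of Machine Learning Research*, 2026.
- D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 2011.
- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- P. Lagrée, O. Cappé, B. Cautis and S. Maniu. Algorithms for online influencer marketing. *ACM Transactions on Knowledge Discovery from Data*, 2018.
- N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 2016.
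- A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. *International Conference on Machine Learning*, 2017.
- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
- P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
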